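# A Short Convergence Proof for Variance-Reduced Inference of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sidrow et al. (2023) fit hidden Markov models by an EM algorithm whose M step uses stochastic variance reduced gradient descent (SVRG). Their convergence proof rests on five lemmas and two external convergence theorems. This paper gives a one-page, self-contained proof that also yields a rate. It also settles a discrepancy in the statement: the original proof invokes a bound for a random inner iterate of SVRG, while the pseudocode returns the last one. For the random iterate, the theorem is proved under exactly the original conditions. For the last iterate, it is proved when the step size is sufficiently small or the inner loop is sufficiently long. A counterexample shows that the original numerical condition alone is not enough in that case.

## 1 Introduction

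Hidden Markov models (HMMs) are often fitted with the Baum–Welch algorithm (Baum et al., 1970), an instance of the EM algorithm (Dempster et al., 1977). Its updates are costly on long time series. Sidrow et al. (2023) therefore proposed EM-VRSO, which performs the M step by SVRG (Johnson and Zhang, 2013) and repeats it until the result passes an acceptance test. Their Theorem 1 says that every M step ends almost surely and that all limit points are stationary points of the likelihood.

Their proof, the only one I know of, treats an iteration as a point-to-set map. It shows that the optimal value of the M step and the output of SVRG are continuous, deduces that the map is closed, and applies the convergence theorem of Wu (1983). Termination is derived from Johnson and Zhang's theorem.

A more direct route is known for exact majorization–minimization with smooth surrogates. There, each iteration improves the objective by a multiple of its squared gradient norm, and the improvements telescope (Lange et al., 2021, Proposition 2.8; see also Mairal, 2015). This paper observes that the acceptance test gives the same inequality, whatever procedure produced the accepted point. No regularity of the algorithm map is then needed. For termination, one acceptable run of SVRG suffices, since there are only finitely many runs.

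One point requires care. Johnson and Zhang's bound concerns a randomly chosen inner iterate and does not cover the last one (Tan et al., 2016; Lodhi, 2026). Lemma 3 of Sidrow et al. applies that bound to a routine that returns the last iterate. I treat both outputs and show that the difference matters.

Section 2 fixes notation and Section 3 states the results. Section 4 considers the choice of tuning parameters. Appendix A contains the whole proof of the convergence theorem and does not depend on the other appendices.

## 2 Background

### 2.1 Hidden Markov Models and the Baum–Welch Algorithm

Consider observations $\mathbf y=(y_1,\dots,y_T)$ with hidden states $\mathbf X\in\{1,\dots,N\}^T$. A parameter $\phi$ determines the initial distribution $\delta$, the transition matrix $\Gamma$ and the emission densities $f^{(i)}$. Write $\ell(\phi)=\log p(\mathbf y;\phi)$. The E step at $\phi'$ produces the losses

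$$F_t(\phi\mid\phi')=-\mathbb E_{\phi'}\big[\log\Gamma^{(X_{t-1},X_t)}(\phi)+\log f^{(X_t)}(y_t;\phi)\,\big|\,\mathbf y\big],$$

with $\delta^{(X_1)}$ in place of the transition probability when $t=1$. The M step aims to minimize their average,

$$F(\phi\mid\phi')=\frac1T\sum_{t=1}^TF_t(\phi\mid\phi')=-\frac1T\,\mathbb E_{\phi'}[\log p(\mathbf X,\mathbf y;\phi)\mid\mathbf y].$$

Put $F^*(\phi')=\inf_\phi F(\phi\mid\phi')$. Gradients always refer to the first argument.

### 2.2 Stochastic Optimization

Fix $\phi'$ and drop it from the notation. A run of SVRG with step size $\lambda$ starts at $x_0=\phi'$, draws independent uniform indices $t_0,\dots,t_{M-1}$ from $\{1,\dots,T\}$, and sets

$$x_{m+1}=x_m-\lambda v_m,\qquad v_m=\nabla F_{t_m}(x_m)-\nabla F_{t_m}(x_0)+\nabla F(x_0).\tag{1}$$

It returns either the *last iterate* $x_M$ or a *random iterate* $x_m$, where $m$ is drawn independently and uniformly from $\{0,\dots,M-1\}$. These are Options I and II of Johnson and Zhang.

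## 3 Convergence of Stochastic Optimization for HMM Inference

The algorithm is version 2 of EM-VRSO, with SVRG and no partial E step (Algorithm 6 of Sidrow et al.). At iteration $k$, it performs the E step at $\phi_k$. It then makes independent runs of SVRG from $\phi_k$ until an output $\phi$ satisfies

$$F(\phi\mid\phi_k)-F^*(\phi_k)\le\frac{1+\zeta}{2}\big(F(\phi_k\mid\phi_k)-F^*(\phi_k)\big),\tag{2}$$

with $\zeta$ defined below. That output becomes $\phi_{k+1}$. Let $\mathcal S$ be the event that every iteration ends after finitely many runs.

**Theorem 1.** *Assume the following.*

1. *The parameter space is $\mathbb R^r$.*
2. *The set $\{\phi:\ell(\phi)\ge\ell(\phi_0)\}$ is compact.*
3. *The function $\ell$ is differentiable on $\mathbb R^r$.*
4. *For every $\phi'$, each $F_t(\cdot\mid\phi')$ is convex, and $F(\cdot\mid\phi')$ is strongly convex with constant $C>0$.*
5. *There is $L\ge C$ such that, for all $t,x,z,\phi'$,*
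$$F_t(z\mid\phi')\le F_t(x\mid\phi')+\langle\nabla F_t(x\mid\phi'),z-x\rangle+\tfrac L2\|z-x\|^2.$$
6. *The step size $\lambda\in(0,1/(2L))$ and the run length $M$ satisfy*
$$\zeta=\frac1{C\lambda(1-2L\lambda)M}+\frac{2L\lambda}{1-2L\lambda}<1.$$
7. *Each $\nabla F_t(\phi\mid\phi')$ is continuous in $(\phi,\phi')$.*

*Then $\mathbb P(\mathcal S)=1$ if either*

- *(a) SVRG returns a random iterate, or*
- *(b) SVRG returns the last iterate and $\lambda\le C/(3L^2)$.*

*For either output, and without the restriction in (b), the following holds on $\mathcal S$. Every limit point of $(\phi_k)$ is a stationary point of $\ell$, the values $\ell(\phi_k)$ converge monotonically to $\ell(\phi^*)$ for some stationary point $\phi^*$, and*

$$\sum_{k\ge0}\|\nabla\ell(\phi_k)\|^2\le\frac{4LT}{1-\zeta}\big(\max\ell-\ell(\phi_0)\big).\tag{3}$$

Conditions 1–7 are those of Sidrow et al., except that they ask for uniform continuity in Condition 7. The range of $\lambda$ in Condition 6 makes the denominators positive and is implicit in their statement.

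Their Condition 6 asks for $\lambda$ sufficiently small and $M$ sufficiently large that $\zeta<1$. Case (a) is the setting to which their proof applies. Case (b) covers their pseudocode and gives "sufficiently small" an explicit meaning. The remaining reading uses the last iterate and assumes only $\zeta<1$. Under that reading, the termination claim is false.

**Theorem 2.** *There are an HMM, a data set and a starting point that satisfy Conditions 1–7, with uniform continuity in Condition 7 and $\zeta=2/3$, such that*

$$F(x_M\mid\phi_0)>F(\phi_0\mid\phi_0)$$

*for every sequence of indices. With last-iterate output, the first M step never ends, so $\mathbb P(\mathcal S)=0$.*

Theorems 1 and 2 are proved in Appendices A and B.

## 4 Practical Considerations

The step size in case (b) is small when $L/C$ is large. One can instead keep any step size allowed by Condition 6 and lengthen the runs by at most a logarithmic factor. Appendix C proves the following.

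**Theorem 3.** *Under Conditions 1–7, $\mathbb P(\mathcal S)=1$ also holds for the last iterate whenever $C\lambda M\ge\log(4L/C)$.*

## 5 Discussion

The proof of Theorem 1 removes the three continuity and closedness lemmas of Sidrow et al., along with Wu's theorem. It reduces the remaining work to two short lemmas, both based on one elementary inequality. It also gives the rate $\min_{k<K}\|\nabla\ell(\phi_k)\|^2=O(1/K)$, by (3). Its ingredients are standard: the calculation for case (a) is due to Johnson and Zhang and is reproduced in full, and the telescoping follows Lange et al.

Theorem 2 takes longer to prove, but it serves only to show that the distinction between outputs cannot be dropped. Last iterates are known to be worse than averages for nonsmooth losses (Harvey et al., 2019). For stochastic gradient descent on smooth losses, Schliserman and Koren (2026) bound the loss by logarithmic factors and ask whether these are necessary. I know of no earlier counterexample for SVRG.

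## References

Baum, L. E., Petrie, T., Soules, G. and Weiss, N. (1970). A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* 41, 164–171.

Berry, M. V. (1984). Quantal phase factors accompanying adiabatic changes. *Proc. R. Soc. Lond. A* 392, 45–57.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1–38.

Harvey, N. J. A., Liaw, C., Plan, Y. and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS* 26.

Lange, K., Won, J.-H., Landeros, A. and Zhou, H. (2021). Nonconvex optimization via MM algorithms: convergence theory. arXiv:2106.02805.

Lodhi, A. (2026). Variance reduction note 4: the convergence of SVRG. arXiv:2611.05075.

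Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.* 25, 829–855.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 273–299.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schliserman, M. and Koren, T. (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

Sidrow, E., Heckman, N., Bouchard-Côté, A., Fortune, S. M. E., Trites, A. W. and Auger-Méthé, M. (2023). Variance-reduced stochastic optimization for efficient inference of hidden Markov models. arXiv:2310.04620. All comments above refer to the October 2023 version.

Tan, C., Ma, S., Dai, Y.-H. and Qian, Y. (2016). Barzilai-Borwein step size for stochastic gradient descent. arXiv:1605.04131.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11, 95–103.

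## Appendix A: Proof of Theorem 1

If a function $h$ satisfies the quadratic upper bound of Condition 5, then taking $z=x-\nabla h(x)/L$ gives

$$\|\nabla h(x)\|^2\le2L\big(h(x)-\inf h\big).\tag{4}$$

**Lemma 1.** *In cases (a) and (b), for any $\phi_k$, at least one run of SVRG passes test (2).*

*Proof.* It suffices to show that (2) holds in expectation. By strong convexity, $F=F(\cdot\mid\phi_k)$ has a minimizer $x^*$. Put

$$\Delta_m=\mathbb EF(x_m)-F(x^*),\qquad r_m=\mathbb E\|x_m-x^*\|^2.$$

The functions $h_t(x)=F_t(x)-F_t(x^*)-\langle\nabla F_t(x^*),x-x^*\rangle$ are nonnegative and average to $F-F(x^*)$. Moreover,

$$v_m=\nabla h_{t_m}(x_m)-\big(\nabla h_{t_m}(x_0)-\mathbb E\nabla h_{t_m}(x_0)\big).$$

Centering does not increase a second moment, so (4) gives $\mathbb E\|v_m\|^2\le4L(\Delta_m+\Delta_0)$. Also $\mathbb E[v_m\mid x_m]=\nabla F(x_m)$.

(a) Expanding the square in $r_{m+1}$ and using convexity gives

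$$r_{m+1}\le r_m-2\lambda(1-2L\lambda)\Delta_m+4L\lambda^2\Delta_0.\tag{5}$$

Sum over $m<M$ and use $r_0\le2\Delta_0/C$ to obtain $\frac1M\sum_{m<M}\Delta_m\le\zeta\Delta_0\le\frac{1+\zeta}2\Delta_0$.

(b) Strong convexity gives $\|\nabla F(x)\|^2\ge2C(F(x)-F(x^*))$. By Condition 5,

$$\Delta_{m+1}\le(1-2C\lambda)\Delta_m+2L^2\lambda^2(\Delta_m+\Delta_0)\le\big(1-\tfrac43C\lambda\big)\Delta_m+\tfrac23C\lambda\Delta_0.$$

Iterating gives $\Delta_M\le\frac12(1+e^{-C\lambda M})\Delta_0$, and $e^{-C\lambda M}\le1/(C\lambda M)\le\zeta$. ∎

**Lemma 2.** *The gradient $\nabla\ell$ is continuous, and every $\phi$ that passes test (2) satisfies*

$$\ell(\phi)-\ell(\phi_k)\ge\frac{1-\zeta}{4LT}\|\nabla\ell(\phi_k)\|^2.$$

*Proof.* For all $\phi,\phi'$, Jensen's inequality gives

$$\ell(\phi)-\ell(\phi')\ge\log\mathbb E_{\phi'}\!\left[\frac{p(\mathbf X,\mathbf y;\phi)}{p(\mathbf X,\mathbf y;\phi')}\,\Big|\,\mathbf y\right]\ge T\big(F(\phi'\mid\phi')-F(\phi\mid\phi')\big).\tag{6}$$

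Thus $\ell+TF(\cdot\mid\phi')$ is minimized at $\phi'$. Hence $\nabla\ell(\phi')=-T\nabla F(\phi'\mid\phi')$, which is continuous by Condition 7. If $\phi$ passes the test, then (6), (2) and (4) give

$$\ell(\phi)-\ell(\phi_k)\ge\frac{T(1-\zeta)}2\big(F(\phi_k\mid\phi_k)-F^*(\phi_k)\big)\ge\frac{T(1-\zeta)}{4L}\|\nabla F(\phi_k\mid\phi_k)\|^2.$$

This is the claimed bound. ∎

*Proof of Theorem 1.* A run has at most $MT^M$ equally likely outcomes. By Lemma 1, each run is therefore accepted with conditional probability at least $1/(MT^M)$. Each of the countably many iterations thus ends almost surely, so $\mathbb P(\mathcal S)=1$.

On $\mathcal S$, Lemma 2 shows that $\ell(\phi_k)$ is nondecreasing. The iterates stay in the compact set of Condition 2, where $\ell$ attains its maximum. Summing Lemma 2 over $k$ gives (3), so $\nabla\ell(\phi_k)\to0$. Since $\nabla\ell$ is continuous, every limit point is stationary. A limit point $\phi^*$ exists by compactness, and the monotone sequence $\ell(\phi_k)$ converges to $\ell(\phi^*)$. ∎

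## Appendix B: Proof of Theorem 2

The plan is to prescribe a path for every index sequence, and then build a convex loss that makes SVRG follow it approximately. Lemma 3 gives a curve along which the loss rises at the very end. It satisfies the subgradient inequality up to an antisymmetric term. Lemma 4 uses the sampling noise to supply that term.

The construction borrows three classical ideas: functions bounded in $H^{1/2}$ can have arbitrarily high peaks, motion around loops can accumulate a geometric phase (Berry, 1984), and subgradient data can be interpolated by a maximum of affine functions (Rockafellar, 1970, Section 24).

Notation is local to this appendix, and $O(\cdot)$ hides only absolute constants. Complex inner products are linear in the first argument. A complex space is viewed as a real one through $\operatorname{Re}\langle\cdot,\cdot\rangle$.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there exist, on $[-1,0]$, a $C^1$ curve $Z$ in a real Hilbert space, a continuous curve $u$ in a complex Hilbert space, and a function $f\ge0$ with*

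$$\sup\|u\|\le\varepsilon,\qquad\|Z(-1)\|\le1,\qquad f(-1)\le1,\qquad f(0)\ge40,$$

*such that $V=Z'+4Z$ satisfies, for all $\sigma,\tau$,*

$$f(\sigma)-f(\tau)+\langle V(\tau),Z(\sigma)-Z(\tau)\rangle+2\pi\operatorname{Im}\langle u(\tau),u(\sigma)\rangle\ge0.\tag{7}$$

*Proof.* Inequality (7) is preserved under $(Z,u,f)\mapsto(cZ,cu,c^2f)$. It therefore suffices, for every integer $J\ge1$, to make the first three quantities $O(1)$ and $f(0)\ge\sqrt J$. Set

$$\psi(x)=J^{-1/2}\sum_{j=1}^Je^{-4^j|x|},\qquad P_\tau(x)=e^{-4\tau}\psi(x+\tau),\qquad D_\tau=\partial_xP_\tau=(\partial_\tau+4)P_\tau.$$

Let $Z(\tau)\in L^2(0,\infty)$ be the restriction of $P_\tau$. This curve is $C^1$ because $\psi\in H^1(\mathbb R)$, and $\|Z(-1)\|\le e^4\|\psi\|_2=O(1)$. Write $\langle\cdot,\cdot\rangle_-$ for the inner product of $L^2(-\infty,0)$. Since $\int_{\mathbb R}D_\tau P_\tau=0$,

$$\langle V(\tau),Z(\sigma)-Z(\tau)\rangle=\int_{\mathbb R}D_\tau P_\sigma-\langle D_\tau,P_\sigma-P_\tau\rangle_-.\tag{8}$$

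*The first term of (8).* The unitary Fourier transform of $\psi$ is

$$\hat\psi(\xi)=\sqrt{\frac2{\pi J}}\sum_{j=1}^J\frac{4^j}{16^j+\xi^2}>0.$$

It satisfies $|\xi|\hat\psi(\xi)=O(J^{-1/2})$ and $\int\hat\psi=\sqrt{2\pi J}$, so $\int|\xi|\hat\psi^2=O(1)$. Hence $u_1(\tau)=\sqrt{\xi/\pi}\,\hat P_\tau$ is a continuous curve of norm $O(1)$ in $L^2((0,\infty);\mathbb C)$. By Plancherel's identity,

$$\int_{\mathbb R}D_\tau P_\sigma=-2\pi\operatorname{Im}\langle u_1(\tau),u_1(\sigma)\rangle.$$

*The second term of (8).* On the negative axis, $\psi'\ge4\psi$ and $\psi''\ge4\psi'$. So for $x<0$, the value $D_\tau(x)$ is nondecreasing in $\tau$, and $0\le\partial_\tau P_\tau(x)\le D_\tau(x)$. Define $f_1(\tau)=\int_{-1}^\tau\langle D_\rho,\partial_\rho P_\rho\rangle_-\,d\rho$. Then

$$0\le f_1\le e^8\int_{-\infty}^0|x|\psi'(x)^2\,dx=\frac{e^8}J\sum_{j,k=1}^J\frac{4^{j+k}}{(4^j+4^k)^2}=O(1).$$

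For either order of $\sigma$ and $\tau$,

$$R:=f_1(\sigma)-f_1(\tau)-\langle D_\tau,P_\sigma-P_\tau\rangle_-=\int_\tau^\sigma\langle D_\rho-D_\tau,\partial_\rho P_\rho\rangle_-\,d\rho\ge0.$$

*The rise.* The function $f_2(\tau)=P_\tau(0)$ is nondecreasing, with $f_2(-1)=O(1)$ and $f_2(0)=\sqrt J$. Put $d=f_2(\tau)-f_2(\sigma)$. If $d>0$, then $P_\sigma\le\min\{P_\tau,f_2(\sigma)\}$ on the negative axis, so

$$\langle D_\tau,P_\tau-P_\sigma\rangle_-\ge\int_{-\infty}^0\partial_xP_\tau\,\big(P_\tau-f_2(\sigma)\big)_+\,dx=\frac{d^2}2.$$

In that case $R\ge d^2/2-O(1)$. Hence there is an absolute constant $b>0$ such that $R\ge2d$ whenever $d\ge b$.

Let $\chi$ be the odd $4b$-periodic triangle wave with $\chi(d)=d$ on $[-b,b]$. Since $|\chi(d)|\le|d|$, we have $R-d+\chi(d)\ge0$ in each of the cases $d\le0$, $0\le d\le b$ and $d\ge b$.

The Fourier series of $\chi$ converges absolutely. Write it as $\chi(d)=\sum_ka_k\sin(\nu_kd)$, with $a_k\ge0$, $\nu_k\in\mathbb R$ and $\sum a_k=O(1)$. The continuous curve

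$$u_2(\tau)=\Big(\sqrt{a_k/(2\pi)}\;e^{i\nu_kf_2(\tau)}\Big)_k$$

has norm $O(1)$ and satisfies $2\pi\operatorname{Im}\langle u_2(\tau),u_2(\sigma)\rangle=\chi(d)$. With $u=(u_1,u_2)$ and $f=f_1+f_2$, the left side of (7) equals $R-d+\chi(d)$. ∎

For the next lemma, fix $n\ge2$ and put

$$\Phi(q)=\sum_{j=1}^T(e^{q_j}-1-q_j),\qquad\mathcal K=\{q\in\mathbb R^T:\Phi(q)\le n\}.$$

Let $\mathcal K_+$ consist of the nonnegative points of $\mathcal K$. With $E(r)=e^{2\pi ir}$, define

$$B(q)=\sum_j\big(E(q_j)-1-2\pi iq_j\big),\qquad\Omega(q)=\Big(E(q_1)-1,\dots,E(q_T)-1,\;n^2+\frac{B(q)}{n^2}\Big).$$

On $\mathcal K_+$ we have $\|q\|^2\le2n$. Hence $B(q)=O(n)$ and $\|\Omega(q)\|=O(n^2)$ there, uniformly in $T$.

**Lemma 4.** *Let $q,q'\in\mathcal K_+$ and let $e_t$ be a coordinate vector. Let $q^+$ be the Euclidean projection of $q+e_t$ onto $\mathcal K$. Put $g=q+e_t-q^+$ and $a=\langle g,q^+-q'\rangle$. Then:*

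1. *$0\le q^+\le q+e_t$ coordinatewise, $\|g\|\le1$, and $\|g\|=O(e^{q_t}/\sqrt n)$;*
2. *$\|\Omega(q^+)-\Omega(q)\|=O(\|g\|+1/n)$;*
3. *$a\ge0$ and $\langle\Omega(q^+)-\Omega(q),\Omega(q')\rangle=-2\pi i+O(a+\|g\|+1/n)$.*

*Proof.* The optimality conditions for the projection give $g_j=\mu(e^{q_j^+}-1)$, where $\mu\ge0$ and $\mu(\Phi(q^+)-n)=0$. This implies $0\le q^+\le q+e_t$. We have $\|g\|\le1$ because $q\in\mathcal K$. Also $\Phi(q+e_t)\le n+e^{q_t+1}$ and $\Phi(0)=0$. By convexity, $\frac n{n+e^{q_t+1}}(q+e_t)\in\mathcal K$, which gives the last bound in part 1.

Since $E$ has period one,

$$E(q_j^+)-E(q_j)=E(q_j^+)-E(q_j^++g_j)=-2\pi ig_jE(q_j^+)+O(g_j^2).$$

Together with $B=O(n)$, this proves part 2.

For part 3, put $\delta=q^+-q'$. Then

$$0\ge\mu\big(\Phi(q')-\Phi(q^+)\big)=-a+\mu\sum_je^{q_j^+}(e^{-\delta_j}-1+\delta_j).$$

Thus $a\ge0$ and $\sum_jg_j\min\{\delta_j^2,|\delta_j|\}=O(a)$.

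The last coordinate contributes $B(q^+)-B(q)+O(n^{-2})$ to the inner product. Using $\sum_j(q_j^+-q_j)=1-\sum_jg_j$, the whole inner product is

$$\begin{aligned}
&\sum_j\big(E(q_j^+)-E(q_j)\big)\overline{E(q'_j)}-2\pi i\Big(1-\sum_jg_j\Big)+O(n^{-2})\\
&\qquad=-2\pi i+2\pi i\sum_jg_j\big(1-E(\delta_j)\big)+O(\|g\|^2+n^{-2}).
\end{aligned}$$

Finally, $1-E(\delta_j)=-2\pi i\delta_j+O(\min\{\delta_j^2,|\delta_j|\})$, so the remaining sum is $O(a)$. ∎

*Proof of Theorem 2.* Take

$$T=M,\qquad\lambda=1,\qquad L=\tfrac18,\qquad C=4/M,$$

so that $\zeta=2/3$. First choose a small absolute constant $\varepsilon$ and apply Lemma 3. Then choose $n$ large, and finally $M$ large. Terms $o(1)$ vanish as $M\to\infty$ with the earlier choices fixed, uniformly over index sequences and steps.

**Step 1: reference paths.** Given an index sequence, start at $q^{(0)}=0$ and apply the update of Lemma 4 with $t=t_m$. This produces points $q^{(m)}\in\mathcal K_+$ and residuals $g^{(m)}$. With $\tau_m=m/M-1$, define the reference points

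$$\bar X_m=\big(q^{(m)},\;u(\tau_m)\otimes\Omega(q^{(m)}),\;\sqrt M\,Z(\tau_m)\big),\qquad0\le m\le M.$$

All paths start at the same point. For $m<M$, define $p_m$ by

$$\bar X_{m+1}=(1-C)\bar X_m-p_m+e_{t_m},$$

where $e_{t_m}$ lies in the first block. By uniform continuity of $u$ and $Z'$, the three blocks of $p_m$ are

$$g^{(m)}+o(1),\qquad-u(\tau_m)\otimes\big(\Omega(q^{(m+1)})-\Omega(q^{(m)})\big)+o(1),\qquad-\frac{V(\tau_m)+o(1)}{\sqrt M}.$$

In particular $\|p_m\|=O(\eta_m)$, where $\eta_m=\|g^{(m)}\|+1/n$.

Let $\bar X'=(q',u(\sigma)\otimes\Omega(q'),\sqrt M Z(\sigma))$ be any reference point, from any index sequence. Put $a=\langle g^{(m)},q^{(m+1)}-q'\rangle\ge0$. Apply part 3 of Lemma 4 both at $q'$ and at $q^{(m)}$, noting that $0\le\langle g^{(m)},q^{(m+1)}-q^{(m)}\rangle\le\|g^{(m)}\|$. Adding the three blocks gives

$$-\langle p_m,\bar X'-\bar X_m\rangle=a+2\pi\operatorname{Im}\langle u(\tau_m),u(\sigma)\rangle+\langle V(\tau_m),Z(\sigma)-Z(\tau_m)\rangle+O(\varepsilon^2a+\eta_m).$$

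For small $\varepsilon$, the term $a$ absorbs $O(\varepsilon^2a)$. By (7), there is an absolute constant $c$ such that

$$f(\tau_m)-c\eta_m+\langle p_m,\bar X'-\bar X_m\rangle\le f(\sigma).\tag{9}$$

**Step 2: a smooth convex function.** Restrict the second and third blocks to the real spans of the finitely many vectors used above, including $V(0)$. This gives a Euclidean space $\mathcal X$. For $X\in\mathcal X$ with third block $z$, put

$$A(X)=f(0)-1-\big\langle V(0),\,z/\sqrt M-Z(0)\big\rangle.$$

If $2\pi\varepsilon^2\le1$, then (7) with $\tau=0$ gives $A(\bar X')\le f(\sigma)$.

Let $H_0$ be the maximum of $0$, $A$, and the affine functions $X\mapsto f(\tau_m)-c\eta_m+\langle p_m,X-\bar X_m\rangle$ over all index sequences and all $m<M$. By (9), $H_0(\bar X_m)\le f(\tau_m)$ at every reference point. Its envelope

$$H(X)=\min_Y\big\{H_0(Y)+\|X-Y\|^2/64\big\}$$

is convex and has a $\frac1{32}$-Lipschitz gradient (Moreau, 1965). Directly from the definition, $H\le H_0$, any Lipschitz constant of $H_0$ is one for $H$, and $H\ge\Lambda-16\|\nabla\Lambda\|^2$ for each affine $\Lambda\le H_0$. Consequently $H\ge0$, $H\ge A-o(1)$, $\|\nabla H\|=O(1)$, and

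$$H(X)\ge H(\bar X_m)+\langle p_m,X-\bar X_m\rangle-O(\eta_m)\quad\text{for all }X.$$

Apply (4), with constant $1/32$, to $H-\langle p_m,\cdot\rangle$, and then use convexity of $H$. For $w=\nabla H(X)-p_m$, this gives

$$16\|w\|^2\le\langle w,X-\bar X_m\rangle+O(\eta_m).\tag{10}$$

**Step 3: the model.** Let $h(0)=0$ and $h'(r)=\min\{1,r_+/32\}$, so that $h(r)\ge r-16$. The parameter is $\phi=(X,s,v,s')\in\mathcal X\times\mathbb R\times\mathbb R^T\times\mathbb R$. Write $X[t]$ for coordinate $t$ of the first block of $X$, and set

$$G_t(\phi)=H(X)+h(s-X[t])-s+h(s'-v[t])-s'+\tfrac C2\|\phi\|^2.$$

Each $G_t$ is $C$-strongly convex, and its gradient is Lipschitz with constant $\frac1{32}+\frac2{32}+C\le L$.

Take an HMM with one hidden state and observations in $\{0,\dots,T\}$. Give the symbol $t\ge1$ probability $\exp(-G_t(\phi)-c_0)$, and give the remaining mass to the symbol $0$. This is valid for a large constant $c_0$, because each $G_t$ is bounded below. For the data $y_t=t$, we have $F_t(\phi\mid\phi')=G_t(\phi)+c_0$ and $\ell=-TF$. Conditions 1–7 hold, with uniform continuity in Condition 7.

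Start at $\phi_0=(\bar X_0,0,0,0)$. Since $h'(0)=0$, the gradient $\nabla G_t(\phi_0)$ does not depend on $t$. The update (1) is therefore $x_{m+1}=x_m-\nabla G_{t_m}(x_m)$.

Let $G$ be the average of the $G_t$. We have $\|\bar X_0\|^2\le M+O(n^4)$ and $\frac1T\sum_t(X[t]+v[t])\le1+\|\phi\|^2/M$. Hence

$$G(\phi_0)\le4,\qquad G(\phi)\ge H(X)-33+\|\phi\|^2/M.\tag{11}$$

**Step 4: every run fails.** Suppose that some index sequence gives $G(x_M)\le4$. Then $\|x_M\|=O(\sqrt M)$ by (11). Write $x_m=(X_m,s_m,v_m,s'_m)$, and put $\alpha_m=h'(s_m-X_m[t_m])$ and $\alpha'_m=h'(s'_m-v_m[t_m])$, both in $[0,1]$. The updates are

$$\begin{aligned}
X_{m+1}&=(1-C)X_m-\nabla H(X_m)+\alpha_me_{t_m},&\quad s_{m+1}&=(1-C)s_m+1-\alpha_m,\\
v_{m+1}&=(1-C)v_m+\alpha'_me_{t_m},& s'_{m+1}&=(1-C)s'_m+1-\alpha'_m.
\end{aligned}$$

The inputs to $s$, $v$ and $s'$ are nonnegative, and $(1-C)^M\ge e^{-5}$. Thus $s_m\ge0$, and each of

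$$\sum_m(1-\alpha_m),\qquad\sum_m(1-\alpha'_m),\qquad\Big\|\sum_m\alpha'_me_{t_m}\Big\|$$

is $O(\sqrt M)$.

It follows that the vector of counts $\sum_me_{t_m}$ has squared norm $O(M)$. So only $O(M/\log n)$ steps use an index that occurs more than $\frac14\log n$ times. At every other step, part 1 of Lemma 4 gives $q^{(m)}_{t_m}\le\frac14\log n$ and $\|g^{(m)}\|=O(n^{-1/4})$. Therefore $\sum_m\eta_m=O(M/\log n)$.

Now compare the run with its own reference path. Put $d_m=X_m-\bar X_m$ and $w_m=\nabla H(X_m)-p_m$. Then $d_0=0$ and

$$d_{m+1}+(1-\alpha_m)e_{t_m}=(1-C)d_m-w_m.$$

Taking squared norms and using (10) gives

$$\|d_{m+1}\|^2\le\|d_m\|^2+O(\eta_m)-2(1-\alpha_m)\,d_{m+1}[t_m].$$

If $\alpha_m<1$, then $X_m[t_m]>s_m-32\ge-32$. In that case $X_{m+1}[t_m]\ge-O(1)$, so $d_{m+1}[t_m]\ge-O(\sqrt n)$. Summing over $m$ yields

$$\|d_M\|^2=O\big(M/\log n+\sqrt{nM}\big).$$

Since $A(\bar X_M)=f(0)-1\ge39$, and $V(0)$ was fixed before $n$ and $M$,

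$$H(X_M)\ge39-\|V(0)\|\,\|d_M\|/\sqrt M-o(1)\ge38$$

once $n$ and then $M$ are large. By (11), $G(x_M)\ge5$, a contradiction. Thus every index sequence gives $G(x_M)>4\ge G(\phi_0)$, and no run passes test (2). ∎

## Appendix C: Proof of Theorem 3

Use the notation of Lemma 1, and put $\rho=C\lambda M$. As before, it suffices to prove $\Delta_M\le\zeta\Delta_0$. The argument couples a run with its time shift, a device also used by Schliserman and Koren (2026).

The point $x_1=x_0-\lambda\nabla F(x_0)$ is deterministic. Start a second sequence at $x'_0=x_1$ and update it with the same indices and the same stored gradients as $(x_m)$. Then $x'_M$ has the law of $x_{M+1}$, where the run is extended by one step.

Apply (4) to $F_t$ minus its tangent at $x'$, then exchange $x$ and $x'$ and add. This gives

$$\|\nabla F_t(x)-\nabla F_t(x')\|^2\le L\langle\nabla F_t(x)-\nabla F_t(x'),x-x'\rangle.$$

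Condition 6 implies $L\lambda<1/4$. By the last display and strong convexity, each step multiplies $\mathbb E\|x_m-x'_m\|^2$ by at most $1-C\lambda(2-L\lambda)\le1-\frac74C\lambda$. Using (4) at $x_0$,

$$\mathbb E\|x_M-x'_M\|^2\le2L\lambda^2e^{-7\rho/4}\Delta_0.$$

The Cauchy–Schwarz inequality and $r_M\le2\Delta_M/C$ now give

$$r_M-r_{M+1}\le2\sqrt{r_M\,\mathbb E\|x_M-x'_M\|^2}\le4\lambda\sqrt{L/C}\,e^{-7\rho/8}\sqrt{\Delta_M\Delta_0}\le\frac{2\lambda}\rho\sqrt{\Delta_M\Delta_0}.$$

The last step uses $2\sqrt{L/C}\le e^{\rho/2}$ and $\rho\le e^{3\rho/8}$. Substituting into (5) with $m=M$ yields $\Delta_M\le\zeta\max\{\Delta_M,\Delta_0\}$. Since $\zeta<1$, this forces $\Delta_M\le\zeta\Delta_0$. ∎
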